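# Nearest neighbor consistency by a second moment computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ take its values in a separable metric space and carry a label $Y\in\{0,1\}$. Cérou and Guyader stated that the $k$-nearest neighbor classifier is weakly consistent when the regression function satisfies a Besicovitch differentiation condition in probability. That statement is false as printed, as Pestov has shown, and the corrected theorem assumes differentiation almost everywhere. We prove the corrected theorem in full generality, distance ties included, by expanding one square. The proof needs neither the conditional law of the neighbors, nor a separate treatment of bias and noise, nor an exponential inequality. We then give a direct counterexample to the printed statement, and show that convergence in probability does suffice when balls are indexed by mass instead of radius.

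**Key-words:** Nearest neighbors, Consistency, Differentiation of measures

## 1 Definitions and known results on classification

Let $(\mathcal F,d)$ be a separable metric space and $(X,Y)$ a random pair in $\mathcal F\times\{0,1\}$. Write $\mu$ for the law of $X$, and $\eta:\mathcal F\to[0,1]$ for a Borel version of the regression function $\mathbb P(Y=1\mid X=x)$. The Bayes classifier is $g^*=\mathbf 1_{\{\eta\ge1/2\}}$, and its error is $L^*=\mathbb P(g^*(X)\ne Y)$.

The sample $D_n=(X_i,Y_i)_{1\le i\le n}$ consists of independent copies of $(X,Y)$, independent of that pair. To settle ties, we draw $\beta_1,\dots,\beta_n$ uniformly in $(0,1)$, independently of each other and of everything else. Given $x\in\mathcal F$, observation $i$ receives the *key*
$$T_i=(d(x,X_i),\beta_i).$$
Keys are compared lexicographically and are almost surely distinct. Let $K(x)$ be the set of indices of the $k$ smallest keys, and put
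$$\eta_n(x)=\frac1k\sum_{i\in K(x)}Y_i,\qquad g_n=\mathbf 1_{\{\eta_n\ge1/2\}},\qquad L_n=\mathbb P(g_n(X)\ne Y\mid D_n).$$
Throughout, $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$. The classifier is *weakly consistent* if $\mathbb E[L_n]\to L^*$. The following bound is standard [6].

**Proposition 1 (From regression to classification).**
$$0\le \mathbb E[L_n]-L^*\le2\,\mathbb E|\eta_n(X)-\eta(X)|.$$

**Proof.** Given $X$, $D_n$ and the $\beta_i$, the error probability of $g_n$ exceeds that of $g^*$ by $|2\eta(X)-1|\,\mathbf 1_{\{g_n(X)\ne g^*(X)\}}$. When the two classifiers disagree, $1/2$ lies between $\eta(X)$ and $\eta_n(X)$. ∎

Stone [11] proved weak consistency for every distribution on a Euclidean space. Devroye [5] recovered this from the differentiation theorem, by working at a fixed point $x$ and then integrating, as we shall do. Cérou and Guyader [1] took the differentiation approach to metric spaces, and Chaudhuri and Dasgupta [2] gave another proof in that setting.

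## 2 Consistency in separable metric spaces

### 2.1 The role of separability

We write $B_{x,r}$, $U_{x,r}$ and $S_{x,r}$ for the closed ball, the open ball and the sphere with center $x$ and radius $r\ge0$. The support of $\mu$ is the set of $x$ such that $\mu(B_{x,r})>0$ for all $r>0$.

Separability makes $d$ measurable for the product $\sigma$-field. It also gives the support full measure, as Cover and Hart [4] observed: its complement is a union of null open balls, hence a countable union of them. We do not assume completeness.

### 2.2 The Besicovitch condition

Theorem 2 of the report [1] asserts weak consistency under the following assumption.

**Hypothesis ($\mathcal H_{\mathbb P}$: Besicovitch condition in probability).** As $\delta\to0$,
$$\frac1{\mu(B_{X,\delta})}\int_{B_{X,\delta}}|\eta-\eta(X)|\,d\mu\longrightarrow0\quad\text{in probability.}$$

The last step of the proof in [1] applies this hypothesis at a radius that depends on $X$, which it does not permit. Cérou noticed the gap, and Pestov showed that the statement itself fails [9, Sections 2.3 and 5]. **The printed statement therefore cannot be proved**; Section 3.1 contains a complete counterexample. The corrected theorem [9, Theorem 2.2] uses the next assumption.

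**Hypothesis ($\mathcal H_{\rm ae}$: Besicovitch condition almost everywhere).** For $\mu$-almost every $x$,
$$\lim_{\delta\to0}\frac1{\mu(B_{x,\delta})}\int_{B_{x,\delta}}\eta\,d\mu=\eta(x).$$

There is no absolute value under this integral. In particular, $\mathcal H_{\rm ae}$ follows from the almost sure form of $\mathcal H_{\mathbb P}$, called $\mu$-continuity in [1]. It thus covers continuous regression functions, the Poisson process example of [1], and the derivation of Stone's theorem given there.

**Theorem 1 (Cérou and Guyader, corrected form).** *On a separable metric space, $\mathcal H_{\rm ae}$ implies*
$$\mathbb E\big[(\eta_n(X)-\eta(X))^2\big]\to0\qquad\text{and}\qquad\mathbb E[L_n]\to L^*.$$

The idea is that two given observations are both selected exactly when each falls in a ball that depends on neither of them.

**Proof.** Fix $\varepsilon>0$ and a point $x$ of the support at which the limit in $\mathcal H_{\rm ae}$ holds. Choose $\delta>0$ such that
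$$\Big|\int_A(\eta-\eta(x))\,d\mu\Big|\le\varepsilon\,\mu(A)\tag{1}$$
for $A=B_{x,r}$, $0<r\le\delta$. By monotone limits of sets, (1) holds for every open or closed ball with center $x$ and radius in $[0,\delta]$. Take $n$ large enough that $2\le k<n$, and put
$$Z_i=Y_i-\eta(x),\qquad W_i=\mathbf 1_{\{i\in K(x),\ X_i\in B_{x,\delta}\}}.$$

- *Two observations.* Let $i\ne j$. Freeze $\beta_1,\dots,\beta_n$ and the $n-2$ other observations, and let $T$ be the $(k-1)$-th smallest key among those observations. Then
$$i,j\in K(x)\iff T_i<T\ \text{ and }\ T_j<T.$$
Indeed, if $T_i,T_j<T$, exactly $k$ keys are smaller than $T$, so these are the selected ones. Conversely, if $i$ and $j$ are selected, only $k-2$ other keys are, so $T$ is not.

  Hence $W_iW_j=\mathbf 1_{A_i}(X_i)\mathbf 1_{A_j}(X_j)$, where
$$A_l=\{z\in B_{x,\delta}:(d(x,z),\beta_l)<T\},\qquad l=i,j.$$
Each $A_l$ depends only on the frozen variables, and is an open or closed ball to which (1) applies. Integrating over the independent pairs $(X_i,Y_i)$ and $(X_j,Y_j)$ first, we get
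$$\begin{aligned}\mathbb E[W_iW_jZ_iZ_j]&=\mathbb E\Big[\int_{A_i}(\eta-\eta(x))\,d\mu\int_{A_j}(\eta-\eta(x))\,d\mu\Big]\\&\le\varepsilon^2\,\mathbb E[\mu(A_i)\mu(A_j)]=\varepsilon^2\,\mathbb E[W_iW_j].\end{aligned}$$

- *The square.* Since $|Z_i|\le1$ and $\sum_iW_i\le k$,
$$\mathbb E\Big[\Big(\sum_iW_iZ_i\Big)^2\Big]\le\mathbb E\sum_iW_i+\varepsilon^2\,\mathbb E\sum_{i\ne j}W_iW_j\le k+\varepsilon^2k^2.$$
Let $N$ be the number of observations in $B_{x,\delta}$. If $N\ge k$, then $\sum_iW_iZ_i=k(\eta_n(x)-\eta(x))$. Therefore
$$\mathbb E\big[(\eta_n(x)-\eta(x))^2\big]\le\frac1k+\varepsilon^2+\mathbb P(N<k).\tag{2}$$

By the law of large numbers, $N/n\to\mu(B_{x,\delta})>0$, while $k/n\to0$. So $\mathbb P(N<k)\to0$, and since $\varepsilon$ is arbitrary, the left side of (2) tends to $0$. Dominated convergence in $x$ gives the first assertion. The Cauchy–Schwarz inequality and Proposition 1 give the second. ∎

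**Remark (Comparison with earlier proofs).** The proofs in [1] and [2] both go through the law of the first $k$ neighbors given the next one.

In [1], an auxiliary estimator splits the error into noise and bias. The bias is conditioned on the distance to the $(k+1)$-th neighbor, and the resulting formula, with its ties, takes up an appendix.

In [2], the sample is lifted to $\mathcal F\times[0,1]$ and regenerated starting from the $(k+1)$-th neighbor. Averages over the lifted balls are related to ordinary ones. Quantile radii and the Chernoff and Hoeffding inequalities then bound the error by the mass of an effective boundary, whose limit is studied last. That work also yields high-probability bounds, which we do not pursue.

The factorization of $W_iW_j$ is a two-point counterpart of the conditional independence used in those papers. It is a deterministic identity, so Fubini's theorem is enough to exploit it. Noise and bias are bounded together, and ties only decide whether $A_l$ is open or closed. Isolating *one* observation to compute its chance of selection is a familiar device; see for instance [7, Section 2.1].

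## 3 Discussion

The proof of Theorem 1 is complete. This section examines what convergence in probability can and cannot give.

### 3.1 Balls of a common radius

Pestov [9] deduces that $\mathcal H_{\mathbb P}$ is insufficient from his characterization of the spaces where the rule is universally consistent. Here is a direct example, in which one distribution defeats every sequence $k_n$. The idea of hiding a diffuse measure behind atoms goes back to Preiss [10]; see [3] for its use in classification. We arrange that different regions meet their atoms at different radii, which is the obstruction described in [9, Section 2.3].

**Proposition 2 (Failure of the printed statement).** *There are a compact metric space and a distribution satisfying $\mathcal H_{\mathbb P}$, with $L^*=0$, such that $\liminf\mathbb E[L_n]\ge1/3$ whenever $k/n\to0$.*

**Proof.** Let $C=\{0,1\}^{\mathbb N}$. For $j\ge1$, let $V_j$ be the set of binary words of length $j^2$ whose first letter has the parity of $j$. Let $V$ consist of all these words and the empty word. List $V$ as $v_1,v_2,\dots$ by nondecreasing length.

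Put $\mathcal F=C\cup V$. For $v\in V$, let $\mathcal F_v$ be the set of points with prefix $v$, including $v$ itself. For $y\ne z$, let $m=m(y,z)$ be the largest index such that $y,z\in\mathcal F_{v_m}$, and set
$$d(y,z)=\begin{cases}1/(2m)&\text{if }v_m\in\{y,z\},\\ 1/(2m-1)&\text{otherwise.}\end{cases}$$
Lemma 1 in the appendix shows that this defines a compact metric space. It also shows that, if $v_m$ and $v_{m'}$ are consecutive prefixes in $V$ of a point $x\in C$, with $m<m'$, then
$$B_{x,\delta}=\begin{cases}\mathcal F_{v_{m'}}&\text{if }\frac1{2m'-1}\le\delta<\frac1{2m},\\[2pt] \mathcal F_{v_{m'}}\cup\{v_m\}&\text{if }\frac1{2m}\le\delta<\frac1{2m-1}.\end{cases}\tag{3}$$
For each $x\in C$, these intervals cover $(0,1)$.

On $C$, let $\mu$ be $2/3$ times the fair coin-tossing measure. Give each word of $V_j$ the mass $\frac23\,2^{-j^2-j}$, and the empty word no mass. As $V_j$ has $2^{j^2-1}$ elements, $\mu(V)=1/3$. Let $Y=\mathbf 1_V(X)$, so that $\eta=\mathbf 1_V$ and $L^*=0$. For $v\in V_j$,
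$$\mu(\mathcal F_v\cap C)=\tfrac23\,2^{-j^2},\qquad\mu(\mathcal F_v\cap V)=\tfrac23\,2^{-j^2}(2^{-j}+2^{-j-2}+\cdots),$$
whence
$$\mu(\mathcal F_v)\le2^{1-j^2},\qquad\frac{\mu(\mathcal F_v\cap V)}{\mu(\mathcal F_v)}\le2^{1-j}.\tag{4}$$
Each $V_j$ is finite, so both quantities in (4) tend to $0$ along $v=v_m$ as $m\to\infty$.

- *Hypothesis $\mathcal H_{\mathbb P}$ holds.* At an atom $x$, the average of $|\eta-\eta(x)|$ over $B_{x,\delta}$ is at most $1-\mu(\{x\})/\mu(B_{x,\delta})$, which tends to $0$. At $x\in C$, this average is the proportion of $V$ in the ball.

  A given $\delta<1$ lies in at most one interval $[\frac1{2m},\frac1{2m-1})$. The points $x$ in the second case of (3) therefore lie in a single set $\mathcal F_{v_m}$ with $m\ge1/(2\delta)$, whose measure tends to $0$ with $\delta$. For every other $x\in C$, the ball is some $\mathcal F_{v_{m'}}$ with $m'\ge1/(2\delta)$. By (4), the proportion of $V$ in these balls tends to $0$ uniformly.

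- *The classifier fails.* Put $\tau_j=2^{-j^2-3j/2}$. For large $n$, define $j=j_n$ by $\tau_{j+1}<k/n\le\tau_j$, so that $j\to\infty$. Let $x\in C$ have a first letter with the parity of $j$. Such points have total mass $1/3$.

  Let $v\in V_j$ and $w\in V_{j+2}$ be the prefixes of $x$. By (3), $\mathcal F_w\cup\{v\}$ is a ball centered at $x$. Let $N_v$ count the observations equal to $v$, and $N_w$ those in $\mathcal F_w$. These variables are binomial, with
$$\mathbb E[N_v]=\tfrac23\,n\,2^{-j^2-j}\ge\tfrac23\,k\,2^{j/2},\qquad\mathbb E[N_w]\le n\,2^{1-(j+2)^2}\le k\,2^{-j/2}.$$
By the Chebyshev and Markov inequalities, the probability that $N_v\ge k$ and $N_w<k/2$ tends to $1$, uniformly over these $x$. On that event, all $k$ neighbors lie in the ball and more than half of them equal $v$. Thus $g_n(x)=1$, whereas the label of $x$ is $0$. Integrating over $x$ gives the result. ∎

### 3.2 Balls of a common mass

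The neighborhoods used by the rule have mass about $k/n$, while their radii vary with $x$. A hypothesis in probability should therefore refer to neighborhoods of equal mass.

For $x\in\mathcal F$ and $0<p<1$, let $r=\min\{s\ge0:\mu(B_{x,s})\ge p\}$. Then $\mu(U_{x,r})\le p\le\mu(B_{x,r})$, so there is a smallest $\theta\in[0,1]$ with $\mu(U_{x,r})+\theta\mu(S_{x,r})=p$. Define
$$a_p(x)=\frac1p\Big(\int_{U_{x,r}}\eta\,d\mu+\theta\int_{S_{x,r}}\eta\,d\mu\Big).$$
This is measurable in $x$, by Fubini's theorem and the equivalence $r\le s\iff\mu(B_{x,s})\ge p$.

**Theorem 2 (A condition in probability).** *On a separable metric space, $\mathbb E|\eta_n(X)-\eta(X)|\to0$ if and only if $a_{k/n}(X)\to\eta(X)$ in probability. In that case, the classifier is weakly consistent.*

We borrow the comparison with a ball of mass $k/n$ from the strong consistency proof of Devroye and Györfi and of Zhao, presented in [6, Theorem 11.1] and adapted to metric spaces in [8].

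**Proof.** Fix $x$, take $p=k/n<1$, and let $J=\{i:T_i\le(r,\theta)\}$. One of the sets $J$ and $K(x)$ contains the other, so
$$\Big|k\,\eta_n(x)-\sum_{i\in J}Y_i\Big|\le\big|\,|J|-k\,\big|.$$
The variables $|J|$ and $\sum_{i\in J}Y_i$ are binomial, with means $k$ and $k\,a_p(x)$ and variances at most $k$. Hence $\mathbb E|\eta_n(x)-a_p(x)|\le2/\sqrt k$ for every $x$, and
$$\Big|\,\mathbb E|\eta_n(X)-\eta(X)|-\mathbb E|a_{k/n}(X)-\eta(X)|\,\Big|\le\frac2{\sqrt k}.$$
For uniformly bounded variables, convergence in mean and in probability coincide. The last assertion follows from Proposition 1. ∎

**Remark.** The proof in [1] aims at $\mathbb E|\eta_n(X)-\eta(X)|\to0$, and Theorem 2 identifies every case where this is true. Its condition follows from $\mathcal H_{\rm ae}$: applying (1) to $U_{x,r}$ and $B_{x,r}$, with weights $1-\theta$ and $\theta$, gives $|a_p(x)-\eta(x)|\le\varepsilon$ once $p\le\mu(B_{x,\delta})$. This is a second route to Theorem 1, at the price of constructing the neighborhoods of exact mass.

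## A Technical lemma for the counterexample

We keep the notation of Section 3.1, with $d(y,y)=0$.

**Lemma 1.** *The function $d$ is a distance on $\mathcal F$ and satisfies (3). It makes $\mathcal F$ compact and induces the product topology on $C$.*

**Proof.** Symmetry and positivity are clear. For the triangle inequality, let $y,z,w$ be distinct and put $m=m(y,z)$. Of two prefixes of $w$, one is a prefix of the other, so $m\ge\min(m(y,w),m(w,z))$. By symmetry, assume $m(y,w)\le m$.

If $m(y,w)<m$, then $d(y,w)\ge1/(2m-2)>d(y,z)$. If $m(y,w)=m$, then $d(y,w)\ge d(y,z)$ unless $w=v_m$. In that remaining case,
$$d(y,w)+d(w,z)=\frac1m\ge\frac1{2m-1}\ge d(y,z).$$

Now let $x$, $v_m$ and $v_{m'}$ be as in (3). The points of $\mathcal F_{v_{m'}}$ are within $1/(2m'-1)$ of $x$, and $d(x,v_m)=1/(2m)$. Any other point $z$ has $m(x,z)\le m$ and $z\ne v_m$, so $d(x,z)\ge1/(2m-1)$. This proves (3).

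By (3), the sets $\mathcal F_v$ containing a point $x\in C$ form a base of neighborhoods of $x$, which gives the product topology on $C$. Finally, by diagonal extraction, every sequence in $\mathcal F$ has a subsequence that is either constant or shares longer and longer prefixes with some $x\in C$. In both cases the subsequence converges. ∎

## References

[1] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. INRIA Research Report 5536, 2005. Journal version: *ESAIM Probab. Stat.*, 10:340–355, 2006.

[2] K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems 27*, 2014. arXiv:1407.0067.

[3] B. Collins, S. Kumari, and V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.

[4] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 13(1):21–27, 1967.

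[5] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, 9(6):1310–1319, 1981.

[6] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[7] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

[8] S. Kumari and V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. II. arXiv:2305.17282, version of March 2024.

[9] V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, version of June 2026.

[10] D. Preiss. Invalid Vitali theorems. In *Abstracta, 7th Winter School on Abstract Analysis*, pages 58–60. Prague, 1979.

[11] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5(4):595–645, 1977.
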